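# Two-level Vertical Ordering Is NP-hard to Approximate within Any Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

The *multi-level vertical ordering (MLVO)* problem asks for orderings of the levels of a graph that minimize the sum of the squared horizontal edge lengths. We prove that, for some constant $c>0$, MLVO on $n$ nodes is NP-hard to approximate within a factor of $2^{c\sqrt{\log n}}$. This holds already for unweighted trees of maximum degree three on two levels of equal size. Unless P = NP, it separates MLVO from minimum 2-sum, linear arrangement and bandwidth, which all have polylogarithmic approximations.

For every fixed $\delta>0$, the hardness persists, with a smaller constant $c$, if the algorithm may use $n^{1-\delta}$ more columns than the optimum. In contrast, $n/(\log n)^{O(1)}$ additional columns allow a randomized polylogarithmic guarantee on two levels.

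The construction also gives $2^{\Omega(\sqrt{\log n})}$ hardness for the bandwidth of a matrix under independent row and column permutations, and for parallel row ordering with two rows and unit lengths.

*Key words:* Quadratic ordering problem, hardness of approximation, layered graph drawing, matrix bandwidth.

## 1. Introduction

In this paper, we ask how well the *multi-level vertical ordering* (MLVO) problem can be approximated. Chimani and Hungerländer [6, 7] introduced it as an alternative to crossing minimization in Sugiyama's framework [17]. The nodes of a graph are assigned to levels, and each level has to be ordered such that adjacent nodes receive similar ranks. The same problem occurs in scheduling and in multiple ranking.

MLVO is NP-hard. Nevertheless, the experiments in [6] show that a semidefinite relaxation and a rounding heuristic often give nearly matching bounds, without any branching. This raises the question whether this approach, or any other polynomial one, has a good worst-case guarantee.

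The classical layout problems suggest that it should. They ask for a single ordering of all nodes, and their approximation ratios are polylogarithmic. This was shown by Blum et al. [4] for the sum of the squared edge lengths (*minimum 2-sum*), and by Feige [11] for the maximum edge length (*bandwidth*). For the sum of the edge lengths (*linear arrangement*), see Charikar et al. [5] and Feige and Lee [12].

Lower bounds for these problems are correspondingly small. Ambühl et al. [2] ruled out an approximation scheme for linear arrangement, unless NP has randomized subexponential algorithms. The work closest to ours is by Dubey et al. [9]. They showed that the bandwidth of trees is NP-hard to approximate within any constant, and that a ratio of $o(\sqrt{\log n/\log\log n})$ would put NP in quasi-polynomial time. Odak et al. [15] transferred the constant-factor hardness to a two-layer drawing problem. Transferring a hardness factor from any of these problems cannot take us beyond polylogarithmic factors, and we are not aware of an earlier bound of larger order for MLVO with a fixed number of levels.

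We show that a second level changes the situation. MLVO is NP-hard to approximate within $2^{c\sqrt{\log n}}$, even on unweighted two-level trees of maximum degree three. The cause is the feature that, according to [6], sets MLVO apart from other ordering problems: its objective compares *absolute* ranks on different levels. The instances we construct are very large, so the result does not conflict with the reported experiments.

Our proof uses three known ideas besides the PCP theorem: the standard reduction from satisfiability to packing problems [13], the superimposed codes of Kautz and Singleton [14], and sets defined by digit restrictions from fractal geometry [3]. Our analysis of the latter is a finite analogue of the fact that Lipschitz maps of suitably bounded multiplicity preserve local mass distributions, cf. [8].

Section 2 states the main theorem, and Sections 3 and 4 prove it. Section 5 shows that slightly wider drawings can be computed with a polylogarithmic guarantee. Section 6 treats matrix bandwidth and facility layout. Logarithms are to base 2.

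## 2. Verticality and Width

Let $G=(V_1\,\dot\cup\,V_2,E)$ with $E\subseteq V_1\times V_2$ be a *two-level graph* on $n$ nodes, and let $\omega:=\max\{|V_1|,|V_2|\}$. A *drawing with $\xi$ spare columns* is a map $X:V_1\cup V_2\to\{1,\dots,\omega+\xi\}$ that is injective on each level. For an edge $e=uv$ we write $d_X(e):=|X(u)-X(v)|$. The *non-verticality* of $X$ is
$$\mathfrak d(X):=\sum_{e\in E}d_X(e)^2 .$$
MLVO asks for the minimum $v_*$ of $\mathfrak d(X)$ over the drawings without spare columns. This is the wide alignment scheme of [6]. For $|V_1|=|V_2|$ it coincides with the narrow scheme, and a solution is just a pair of permutations.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\delta\in(0,1]$. Given an integer $K$ and a two-level tree with $n$ nodes, maximum degree three and $|V_1|=|V_2|$, it is NP-hard to distinguish between these two cases:*

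*(a) $v_*\le K$;*

*(b) every drawing with at most $n^{1-\delta}$ spare columns has non-verticality greater than $2^{c\sqrt{\delta\log n}}\,K$.*

**Idea of the Proof.** A subgraph with a surplus of nodes on one level has to share its columns with a subgraph that has a surplus on the other. With two levels there seems to be only one kind of surplus. We create many kinds by distributing the surplus along a *rod* in different Cantor-like patterns. Rods with different patterns cannot compensate each other unless one of them is strongly stretched. A cheap drawing therefore has to arrange our gadgets in small groups that satisfy one linear equation per pattern. Polynomial size allows $2^{\Theta(\sqrt{\log n})}$ patterns, and a code shows that these suffice to verify a satisfying assignment.

## 3. Basic Construction

We use the following form of the PCP theorem [10]. Consider 3-CNF formulas with $m$ clauses in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $\gamma>0$ such that it is NP-hard to distinguish the satisfiable formulas from those in which no assignment satisfies more than $(1-\gamma)m$ clauses.

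Fix such a formula. By taking disjoint copies, we may assume throughout that $m$ is sufficiently large. Let $\bar m$ be the power of two with $m\le\bar m<2m$, and set
$$L:=2^{\lceil\sqrt{\log m}\,\rceil},\qquad h:=20\log L,\qquad M:=L^{50},\qquad \Lambda:=M^h,$$
$$N:=L^6\bar m,\qquad W:=N^2\Lambda,\qquad \tau:=N^6\Lambda,\qquad T:=\tau^{\lceil 4/\delta\rceil}.$$
All these numbers except $h$ are powers of two. Since $\Lambda=2^{1000(\log L)^2}\le m^{4000}$, we have $\tau\le m^{O(1)}$. In Sections 3 and 4, all constants in $O(\cdot)$ are absolute.

**Gadgets.** A *conflict* is a pair of occurrences of the same variable with opposite signs. There are at most $6\cdot 3m/5\le4m$ conflicts, and each occurrence lies in at most four. We use integer vectors with one coordinate for each clause $a$ and one for each conflict $f$, and denote the unit vectors by $\mathbf e_a$ and $\mathbf e_f$. The *gadgets* are:

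- an *anchor* for each clause $a$, with vector $-\mathbf e_a$;
- a *key* for each occurrence $o$ in a clause $a$, with vector $\mathbf e_a-\sum_{f\ni o}\mathbf e_f$;
- a *token* for each conflict $f$, with vector $\mathbf e_f$;
- one *dump*, with vector $\sum_f\mathbf e_f-2\sum_a\mathbf e_a$.

There are at most $9m$ gadgets. Their vectors have total $\ell_1$-norm at most $22m$, and each vector except that of the dump has $\ell_1$-norm at most $5$. A set of gadgets is *zero-sum* if its vectors add up to zero. The set of all gadgets is zero-sum.

**Lemma 2.** *If the formula is satisfiable, the gadgets can be partitioned into zero-sum sets with at most one anchor each. If some zero-sum set contains $k$ anchors but not the dump, then some assignment satisfies at least $k$ clauses.*

*Proof.* Given a satisfying assignment, choose a true occurrence in each clause. Group the anchor of the clause with the key of this occurrence and the tokens of its conflicts. These sets are zero-sum. They are disjoint because true occurrences do not conflict. The remaining gadgets form one more zero-sum set.

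Now consider a zero-sum set without the dump. If it contains the anchor of $a$, then coordinate $a$ shows that it contains a key of $a$. Coordinate $f$ shows that it contains at most one of the two keys of conflict $f$. Hence the literals of all its keys can be made true simultaneously. □

**Types.** Let $\mathbb F$ be the field with $L^5$ elements, and call the $L^{10}$ elements of $\mathbb F^2$ *types*. Following [14], we assign distinct polynomials over $\mathbb F$ of degree less than $L$ to the coordinates. This is possible since $2^L\ge5m$. Let $A_i\subseteq\mathbb F^2$ be the graph of the polynomial of coordinate $i$. Then $|A_i|=L^5$, and $|A_i\cap A_j|<L$ for $i\ne j$.

A gadget with vector $z$ receives, for each coordinate $i$ and each $s\in A_i$, exactly $|z_i|$ *rods* of type $s$. Their *sign* is the sign of $z_i$. Overall, there are at most $22L^5m\le N$ rods. A set of gadgets is *balanced* if it has equally many positive and negative rods of each type.

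**Lemma 3.** *Every zero-sum set is balanced. A balanced set of at most $L^3$ gadgets that does not contain the dump is zero-sum.*

*Proof.* If the vectors of a set add up to $z$, its signed number of rods of type $s$ is $\sum_{i:\,s\in A_i}z_i$. This gives the first claim.

For the second, $z$ has at most $5L^3\le L^4$ non-zero entries. Suppose $z_i\ne0$. The sets $A_j$ with $j\neq i$ and $z_j\ne0$ cover fewer than $L^5$ elements of $A_i$. For an uncovered type in $A_i$, the signed number of rods is $z_i\ne0$, a contradiction. □

**Rods.** Since $\binom h{h/2}\ge2^{h/2}=L^{10}$, we can identify the types with distinct strings $s\in\{0,1\}^h$ that have exactly $h/2$ ones. A rod of type $s$ is a sequence of $\Lambda$ *cells*, numbered $x=\sum_{i=1}^hx_iM^{i-1}$ with digits $0\le x_i<M$. Cell $x$ is *charged* if $x_i=0$ for all $i$ with $s_i=0$. Thus every rod has $M^{h/2}$ charged cells.

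For $0\le k\le h$, a *$k$-block* consists of the $M^k$ consecutive cells with given digits $x_{k+1},\dots,x_h$. It is *live* if it contains a charged cell. The number of live $k$-blocks is
$$\nu_k:=M^{s_{k+1}+\dots+s_h},$$
and they all contain equally many charged cells.

The *weight* of a cell is $1/(N\nu_kM^k)$, where $k$ is the least index for which its $k$-block is live. The product $\nu_kM^k$ counts the cells in live $k$-blocks and is non-decreasing in $k$. Hence the weights in a rod add up to at most $(h+1)/N$, and
$$\text{every cell of a live $k$-block has weight at least } 1/(N\nu_kM^k). \tag{1}$$

**Pieces.** We list the gadgets in any order. For each gadget we list its rods in any order, followed by a *ballast* if the gadget is an anchor. Between consecutive items of the same gadget we insert a *connector*, and between consecutive gadgets a *tether*. There are at most $N$ connectors and at most $N$ tethers.

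This yields one sequence of *pieces* $P$, each with a *span* $\ell(P)$ and a *weight* $w(P)$:

| piece | span | weight | kind |
|---|---|---|---|
| cell | $1$ | as above | thick |
| connector | $W/N$ | $1/W$ | thin |
| ballast | $W$ | $1/(\bar mW)$ | thick |
| tether | $NW$ | $1/(N^2W)$ | thin |

Summing over the four rows gives
$$\sum_Pw(P)\ell(P)\le(h+1)+1+1+1\le2h. \tag{2}$$

**The Graphs.** We define two graphs, $G_{\rm tree}$ for Theorem 1 and $G_{\rm cat}$ for Section 6. They differ in the *step* $t(P)$ of a piece and in the meaning of a *load* of size $t$:

- In $G_{\rm tree}$, we set $t(P):=\tau w(P)$. A load is a complete binary tree with $t$ leaves, attached by an edge at its root.
- In $G_{\rm cat}$, we set $t(P):=N^2$. A load consists of $t$ pendant nodes.

In both cases, all steps are powers of two between $N^2$ and $\tau$.

Piece $P$ consists of $r(P):=T\ell(P)/t(P)$ consecutive *links*. A link has a first node on level 1, called its *base*, and an adjacent second node on level 2. The second node is joined to the base of the next link in the overall sequence. The resulting path is the *spine*. We attribute each spine edge to the link and the piece of its earlier end.

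Links of thin pieces carry no load. A link of a charged cell is called *charged* and carries one load of size $t(P)$. It is attached to the first node if the rod is positive, and to the second node otherwise. All other links of thick pieces carry a load of size $t(P)$ at both nodes. Loads count as part of their link, and their levels are determined by bipartiteness.

Then $G_{\rm tree}$ is a tree of maximum degree three, and $G_{\rm cat}$ is a caterpillar, i.e., a path with pendant nodes. A link of step $t$ has at most $4t$ nodes, and a link of a thick piece has at least $t$. So a cell has at least $T$ nodes, a ballast has at least $TW$ nodes, and
$$n\le4T\sum_P\ell(P)\le16\,TN^2W\le T\tau. \tag{3}$$
For fixed $\delta$, both graphs can be built in polynomial time.

An uncharged link has equally many nodes on both levels. All charged links have the same step $t_0$. Their number of level-1 nodes minus their number of level-2 nodes is some $\chi$ in positive rods, and $-\chi$ in negative rods. We have $|\chi|=t_0$ in $G_{\rm cat}$, and $|\chi|=t_0-t_0/2+t_0/4-\dots\pm1$ in $G_{\rm tree}$. In both cases,
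$$|\chi|\ge t_0/2. \tag{4}$$
Every rod has $M^{h/2}T/t_0$ charged links, and the set of all gadgets is balanced. Hence $|V_1|=|V_2|$.

## 4. Bounds on the Non-verticality

Unless stated otherwise, the lemmas of this section apply to both graphs.

### 4.1 Upper Bound

**Lemma 4.** *If the formula is satisfiable, there is a drawing $X$ without spare columns in which every edge $e$ of a link of step $t$ has $d_X(e)=O(t)$. In $G_{\rm tree}$, the edges of such a link contribute $O(t^2)$ to $\mathfrak d(X)$ in total.*

*Proof.* We first give each node $v$ a real coordinate $g(v)$, and then sort.

Take the partition from Lemma 2. Its sets are balanced, so within each set we can pair every positive rod with a negative rod of the same type. Reserve an interval of length $T\Lambda$ for each pair and an interval of length $TW$ for each ballast. Place these intervals side by side, set by set, with the ballast of a set last.

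We now move along the real line at unit speed, spending time $T\ell(P)$ on piece $P$, and thus time $t(P)$ on each of its links. A rod or ballast traverses its interval from left to right. A thin piece has to lead from the right end of the preceding item's interval to the left end of the next item's interval. For a connector, both points lie in the range covered by the rod intervals of one set. So their distance is at most $TN\Lambda=TW/N$. For a tether, it is at most $T(N\Lambda+mW)\le TNW$. In both cases there is a route of duration exactly $T\ell(P)$ with at most one turn.

Both spine nodes of a link are put at the point where we are when the link starts. The nodes of each load are numbered $1,2,\dots$, using the in-order for binary trees. The $i$-th node is put $i/2$ to the right of the spine nodes. Note that $i/2<t$ for a link of step $t$.

Every point receives equally many nodes from both levels. Indeed, the two spine nodes of a link match each other, and so do the two loads of an uncharged link. The load of a charged link matches the corresponding load of the partner rod.

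Furthermore, every interval of length $y$ receives $O(y+N)$ nodes. The thick pieces use only multiples of $1/2$, each at most four times. Each of the at most $2N$ thin pieces has at most $2(y/N^2+1)$ links in the interval.

Let $X$ order each level by $g$, breaking ties arbitrarily. The nodes with coordinates in a given interval occupy the same consecutive columns on both levels. Hence
$$|X(u)-X(v)|=O(|g(u)-g(v)|+N).$$
For an edge $uv$ of a link of step $t$ we have $|g(u)-g(v)|\le t$, which gives the first claim.

In a binary load, $2t/2^j$ edges join a node of height $j$ to a child, where $1\le j\le\log t$. Their ends differ by $2^{j-2}$ in $g$. Since $t\ge N^2$, these edges contribute
$$O\Big(\sum_{j=1}^{\log t}\frac t{2^j}\,(4^j+N^2)\Big)=O(t^2+tN^2)=O(t^2).$$
A link has at most two loads and at most four further edges. □

### 4.2 Lower Bound

Fix a drawing $X$. The *position* of a link is $X(u)/T$, where $u$ is its base. The *length* of a piece is
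$$\operatorname{len}(P):=\frac1T\sum_{e\text{ spine edge of }P}d_X(e),$$
and the length of a set of pieces is the sum of their lengths. If consecutive pieces have total length $y$, then the positions of their links, and of the link following them, lie in an interval of length $y$.

We call $X$ *tame* if it has at most $T/100$ spare columns and satisfies
$$\sum_{e\in E}d_X(e)\le2T\tau^2,\qquad\qquad\sum_Pw(P)\operatorname{len}(P)\le L. \tag{5}$$
Our aim is to obtain a good assignment from a tame drawing.

A *test function* is a 1-Lipschitz function $\varphi:\mathbb R\to[0,1]$. For a rod $\rho$, let $\langle\varphi\rangle_\rho$ be the average of $\varphi$ over the positions of the charged links of $\rho$.

**Lemma 5.** *Let $X$ be tame.*

*(a) The links whose positions lie in a given interval of length $y$ have at most $(2y+5)T$ nodes in total.*

*(b) Every test function satisfies $\big|\sum_\rho\operatorname{sign}(\rho)\langle\varphi\rangle_\rho\big|\le1/25$, where the sum is over all rods.*

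*Proof.* Let $\bar v$ be the base of the link containing node $v$. The path from $v$ to $\bar v$ stays within this link, so each edge lies on at most $4\tau$ such paths. Using $T\ge\tau^4$, we get
$$\sum_v|X(v)-X(\bar v)|\le4\tau\sum_ed_X(e)\le8T\tau^3\le T^2/100. \tag{6}$$

(a) By (6), at most $T/100$ nodes are more than $T$ columns away from their base. The other nodes in question lie in at most $(y+2)T+1$ columns, and each column holds at most two nodes.

(b) Each level uses all but at most $T/100$ columns. Hence
$$\Big|\sum_{v\in V_1}\varphi(X(v)/T)-\sum_{v\in V_2}\varphi(X(v)/T)\Big|\le T/100 .$$
By (6), replacing every $X(v)$ by $X(\bar v)$ changes this difference by at most $T/100$. After the replacement the uncharged links contribute nothing, and the difference equals
$$\chi\cdot\frac{M^{h/2}T}{t_0}\sum_\rho\operatorname{sign}(\rho)\langle\varphi\rangle_\rho .$$
By (4), the factor in front of the sum has absolute value at least $T/2$. □

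The *stretch* of a rod is $N\sum_Pw(P)\operatorname{len}(P)$, where $P$ ranges over its cells. The next lemma is the central step. It shows that rods of different types and moderate stretch put their charged links in essentially different places.

**Lemma 6.** *Let $X$ be tame, and let $\rho,\rho'$ be rods of different types, both with stretch at most $L^{10}$. Then there is a test function $\varphi$ with $\langle\varphi\rangle_\rho\ge1-\eta$ and $\langle\varphi\rangle_{\rho'}\le\eta$, where $\eta:=8L^{-20}$.*

*Proof.* Let $k+1$ be the largest index at which the two types differ. Then the numbers $\nu_k$ and $\nu'_k$ of live $k$-blocks of $\rho$ and $\rho'$ differ by a factor of exactly $M$. The claim is symmetric in the two rods, since $1-\varphi$ is also a test function. So we may assume $\nu'_k=M\nu_k$.

By (1), the live $k$-blocks of either rod have average length at most $L^{10}M^k$. Call such a block *short* if its length is at most $y:=L^{30}M^k$. In either rod, all but a fraction $L^{-20}$ of the live $k$-blocks are short. Recall that the live $k$-blocks of a rod contain equally many charged links.

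For each short block of $\rho$, choose an interval of length $y$ that contains the positions of its links. Let $A$ be the union of these at most $\nu_k$ intervals, and put
$$\varphi(x):=\max\{0,\,1-\operatorname{dist}(x,A)\}.$$
Then $\langle\varphi\rangle_\rho\ge1-L^{-20}$.

Extend each chosen interval by $y+1$ at both ends. If $\varphi$ is positive at some link of a short block of $\rho'$, then all links of this block are positioned in one extended interval. A $k$-block has at least $M^kT$ nodes. By Lemma 5(a), an extended interval therefore contains at most $(6y+9)/M^k\le7L^{30}$ such blocks. It follows that
$$\langle\varphi\rangle_{\rho'}\le L^{-20}+\frac{7L^{30}\,\nu_k}{\nu'_k}=8L^{-20}. \qquad\square$$

**Lemma 7.** *If there is a tame drawing, then some assignment satisfies more than $(1-\gamma)m$ clauses.*

*Proof.* We cut the line into windows, show that most anchors lie in good windows, and show that good windows are zero-sum.

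*Windows.* The cells and connectors of a gadget are consecutive pieces. All cells and connectors have weight at least $1/W$, so by (5) their total length over all gadgets is at most $LW$.

For each gadget, take the smallest closed interval containing the positions of all links of its cells and connectors. For an anchor, also include the first link of its ballast. Extend this interval by $1$ at both ends. The resulting intervals have total length at most $LW+18m$, which is less than $H:=L^2W$. Hence some grid $\theta+H\mathbb Z$ misses all of them.

The open intervals between consecutive grid points are the *windows*. Each gadget belongs to the window that contains its interval. The links of its rods have distance at least $1$ from the ends of this window.

*Most anchors lie in good windows.* Call a window *good* if it has at most $L^3$ gadgets, does not contain the dump, and contains no rod of stretch greater than $L^{10}$. Otherwise it is *bad*. By (5), the stretches of all rods add up to at most $NL\le2L^7m$. So the number of bad windows is at most
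$$9m/L^3+1+2m/L^3\le12m/L^3 .$$

Again by (5), the ballasts have total length at most $2LmW$. So at most $2m/L$ of them are longer than $H$. Consider the remaining anchors of any one window. The links of their ballasts are positioned in a common interval of length $3H$. By Lemma 5(a), there are at most $(6H+5)/W\le7L^2$ such anchors. The number of anchors in bad windows is therefore at most
$$2m/L+7L^2\cdot12m/L^3=86m/L<\gamma m .$$

*Good windows are zero-sum.* A good window contains $R\le5L^3\cdot L^5\le L^9$ rods. Fix a type $s$ that occurs in it. Let $\rho$ range over its rods of type $s$, and $\rho'$ over its other rods. Let $\varphi_{\rho\rho'}$ be the function from Lemma 6, and let $\psi(x)$ be the distance from $x$ to the complement of the window. Then
$$\varphi:=\min\Big\{\psi,\ \max_\rho\,\min_{\rho'}\varphi_{\rho\rho'}\Big\}$$
is a test function, where an empty minimum is $1$.

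Wherever $\psi\ge1$, we have $1-\varphi\le\sum_{\rho'}(1-\varphi_{\rho\rho'})$ for each $\rho$. Everywhere, we have $\varphi\le\sum_\rho\varphi_{\rho\rho'}$ for each $\rho'$. Hence $\langle\varphi\rangle_\rho\ge1-R\eta$ and $\langle\varphi\rangle_{\rho'}\le R\eta$. On the rods of all other windows, $\varphi$ vanishes.

By Lemma 5(b), the signed number of rods of type $s$ in the window has absolute value at most
$$1/25+R^2\eta\le1/25+8L^{-2}<1 .$$
Being an integer, it is zero. So the gadgets of the window are balanced, and by Lemma 3 they are zero-sum.

Together, the gadgets of all good windows form a zero-sum set that contains more than $(1-\gamma)m$ anchors but not the dump. Lemma 2 completes the proof. □

### 4.3 Combining the Bounds

*Proof of Theorem 1.* We use $G_{\rm tree}$. If the formula is satisfiable, Lemma 4 and (2) give
$$v_*=O\Big(\sum_Pr(P)\,t(P)^2\Big)=O\Big(T\tau\sum_Pw(P)\ell(P)\Big)=O(hT\tau).$$
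So $v_*\le K:=ChT\tau$ for a suitable absolute integer $C$.

Now let $X$ be a drawing with at most $n^{1-\delta}$ spare columns and $\mathfrak d(X)\le LT\tau$. We show that $X$ is tame. With $b:=\lceil4/\delta\rceil$, (3) gives
$$n^{1-\delta}\le\tau^{(b+1)(1-\delta)}\le\tau^{b-3}\le T/100 .$$
The values $d_X(e)$ are integers, so $\sum_ed_X(e)\le\mathfrak d(X)\le2T\tau^2$.

A piece $P$ has at most $2r(P)$ spine edges. By the Cauchy–Schwarz inequality, they contribute at least
$$\frac{(T\operatorname{len}(P))^2}{2r(P)}=\frac{T\tau}2\cdot\frac{w(P)\operatorname{len}(P)^2}{\ell(P)}$$
to $\mathfrak d(X)$. A second application, together with (2), yields
$$\Big(\sum_Pw(P)\operatorname{len}(P)\Big)^2\le\sum_Pw(P)\ell(P)\cdot\sum_P\frac{w(P)\operatorname{len}(P)^2}{\ell(P)}\le2h\cdot2L\le L^2 .$$
Thus $X$ is tame.

Suppose that no assignment satisfies more than $(1-\gamma)m$ clauses. By Lemma 7, every drawing with at most $n^{1-\delta}$ spare columns then has $\mathfrak d(X)>LT\tau\ge\sqrt L\,K$. Finally, $\log n\le(b+1)\log\tau=O(\delta^{-1}\log m)$. Hence
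$$\sqrt L\ge2^{\frac12\sqrt{\log m}}\ge2^{c\sqrt{\delta\log n}}$$
for an absolute constant $c>0$. □

Chimani and Hungerländer [6] also consider the combined objective $c_{\rm z}z(X)+c_{\rm v}\mathfrak d(X)$, where $z(X)$ is the number of crossings.

**Corollary 8.** *Unless P = NP, there is a constant $c>0$ such that no polynomial algorithm approximates the optimal value within $2^{c\sqrt{\log n}}$ for*

*(a) MLVO on $p$ levels, for any fixed $p\ge2$, in either alignment scheme;*

*(b) the combined objective on two levels, for any fixed $c_{\rm z}\ge0$ and $c_{\rm v}>0$.*

*Proof.* For (a), add $p-2$ levels of $\omega$ isolated nodes each.

For (b), charge each crossing to an edge $e$ of the pair with the larger value of $d_X$. The level-1 ends of the two edges are distinct and at most $2d_X(e)$ apart. With maximum degree three, $e$ is charged at most $12d_X(e)$ times. Hence $z(X)\le12\,\mathfrak d(X)$, and the combined objective is within a constant factor of $\mathfrak d(X)$. □

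The corollary concerns the optimal value itself. It therefore also limits every lower bound that is computable in polynomial time, whether it comes from a linear, quadratic or semidefinite relaxation.

## 5. Wider Drawings

We now show that the term $n^{1-\delta}$ in Theorem 1 cannot be raised to $n/(\log n)^{O(1)}$, unless NP has randomized polynomial algorithms. With that many spare columns, a single ordering of all nodes can be folded into a drawing.

**Lemma 9.** *Let $|V_1|=|V_2|=\omega$, let $\pi:V_1\cup V_2\to\{0,\dots,n-1\}$ be a bijection, and let $0<\varepsilon\le1$. In randomized polynomial time we can find a drawing $X$ with at most $\varepsilon\omega$ spare columns such that, for all nodes $u,v$,*
$$|X(u)-X(v)|\le O(\varepsilon^{-2}\log n)\cdot|\pi(u)-\pi(v)| .$$

*Proof.* Let $\mu_0:=100\,\varepsilon^{-2}\ln n$. If $\omega\le\mu_0$, any drawing without spare columns will do. Otherwise put $Q:=\lfloor\omega/\mu_0\rfloor$ and $\mu:=\omega/Q\in[\mu_0,2\mu_0]$.

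Choose $\theta_0,\theta_1,\ldots\in\mathbb Z_Q$ independently and uniformly. Let $a_j\in\{Q,\dots,2Q-1\}$ be congruent to $\theta_{j+1}-\theta_j$ modulo $Q$. The nodes $v$ with $\pi(v)=jQ+i$, $0\le i<Q$, form *segment* $j$. We put such a node into *bucket* $\theta_j+\lfloor ia_j/Q\rfloor\in\mathbb Z_Q$.

Nodes that are consecutive in $\pi$ go to buckets at cyclic distance at most $2$. A segment sends at most two nodes to any bucket. The bucket of each node is uniformly distributed, because $\theta_j$ and $a_j$ are independent.

Fix a level and a bucket. The expected number of nodes of this level in this bucket is $\mu$. The even segments are mutually independent, so their contribution is a sum of independent variables in $[0,2]$ with variance at most $2\mu$. By Bernstein's inequality, it exceeds its mean by $\varepsilon\mu/2$ with probability at most $\exp(-\varepsilon^2\mu/20)\le n^{-5}$. The same holds for the odd segments. So, with high probability, every bucket holds at most $B:=\lfloor(1+\varepsilon)\mu\rfloor$ nodes of each level.

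Arrange the buckets in the order $0,Q-1,1,Q-2,\dots$ and give $B$ columns to each. The width is $QB\le(1+\varepsilon)\omega$. Cyclically adjacent buckets are at most two places apart. Hence nodes that are consecutive in $\pi$ are at most $5B$ columns apart, and the triangle inequality gives the claim. □

We combine this with the result of Blum et al. [4]: for any graph, an ordering $\pi$ that minimizes $\sum_{uv\in E}(\pi(u)-\pi(v))^2$ up to a factor $(\log n)^{O(1)}$ can be found in randomized polynomial time.

**Theorem 10.** *Given a two-level graph and $0<\varepsilon\le1$, we can find in randomized polynomial time a drawing with at most $\varepsilon\omega$ spare columns and non-verticality at most $\varepsilon^{-4}(\log n)^{O(1)}\,v_*$. Here $v_*$ is the optimum without spare columns.*

*Proof.* Fill the smaller level with isolated nodes, and fix an optimal drawing. It may draw some components that consist of a single edge vertically. We try all values for their number, remove that many such components, and append them to the final drawing as separate columns. Deleting their columns from the optimal drawing lengthens no edge.

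In what remains of the optimal drawing, each vertical edge shares a node with a non-vertical edge. A non-vertical edge meets at most two vertical ones. So there are at most $3v_*$ edges.

Reading this drawing column by column gives an ordering in which an edge of horizontal length $d$ has length at most $2d+1$. As $(2d+1)^2\le8d^2+2$, its sum of squared lengths is at most $14v_*$. We apply the algorithm of [4] and then Lemma 9, and return the best drawing found. □

## 6. Consequences Beyond Graph Drawing

Theorem 1 applies directly to the scheduling and ranking models of [6], with two machines and unit jobs, or with two groups of objects. The caterpillar $G_{\rm cat}$ shows that the hardness does not depend on the quadratic objective.

**Theorem 11.** *There is a constant $c>0$ such that the following objectives, taken over drawings without spare columns, are NP-hard to minimize within a factor $2^{c\sqrt{\log n}}$, even on two-level caterpillars with $|V_1|=|V_2|$:*

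*(a) $\max_e d_X(e)$;*

*(b) $\sum_e c_e\,d_X(e)^q$, for any fixed integer $q\ge1$, where the edge weights $c_e$ are polynomially bounded positive integers given in the input.*

*Proof.* Use $G_{\rm cat}$ with $\delta=1$, and write $t=N^2$ for the common step. By Lemma 7, it suffices to bound the optimum for satisfiable formulas, and to show that all drawings up to a larger threshold are tame.

(a) For a satisfiable formula, the optimum is $O(t)$ by Lemma 4. Suppose $\max_ed_X(e)\le\sqrt L\,t$. Then $\sum_ed_X(e)\le n\sqrt L\,t\le T\tau^2$. Moreover, $\operatorname{len}(P)\le2\sqrt L\,\ell(P)$, so (2) gives $\sum_Pw(P)\operatorname{len}(P)\le4h\sqrt L\le L$. Hence $X$ is tame.

(b) Let $c_e:=\tau w(P)\ge t$ for the spine edges of $P$, and $c_e:=1$ for all other edges. In the drawing of Lemma 4, a link of $P$ costs $O(\tau w(P)t^q+t^{q+1})=O(\tau w(P)t^q)$, with constants depending on $q$. By (2), the total is $O(hT\tau t^{q-1})$.

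Suppose that $X$ costs at most $\frac12LT\tau t^{q-1}$. We use $d\le t+d^q/t^{q-1}$, which holds for all $d\ge0$. It gives $\sum_ed_X(e)\le nt+LT\tau\le2T\tau^2$ and
$$T\tau\sum_Pw(P)\operatorname{len}(P)\le\sum_P2r(P)\,\tau w(P)\,t+\tfrac12LT\tau\le(4h+L/2)\,T\tau\le LT\tau .$$
Hence $X$ is tame.

In both cases the gap is at least $L^{1/3}=2^{\Omega(\sqrt{\log n})}$ for large $m$. □

**Matrix Bandwidth.** Read the two levels as the rows and the columns of a square 0/1 matrix $A$. Then (a) asks for independent row and column permutations that minimize the largest distance of a non-zero entry from the diagonal; see [16] for heuristics for such unsymmetric reorderings. Unless P = NP, Feige's polylogarithmic guarantee for symmetric permutations [11] has no counterpart for general matrices.

The hardness needs structurally singular matrices. If $A$ can be permuted to have a zero-free diagonal, we may do so, and then give each column the position of its row. This at most doubles the optimum, so [11] applies to $A+A^\top$.

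**Facility Layout.** For $q=1$, (b) is the parallel row ordering problem of Amaral [1] with two rows and facilities of unit length. With a single row, the same problem is linear arrangement, which has an $O(\sqrt{\log n}\log\log n)$-approximation [5, 12]. For $q=2$, (b) shows that weighted MLVO remains hard on graphs that have a two-level drawing without any crossing.

## 7. Conclusion

We showed that MLVO is NP-hard to approximate within $2^{c\sqrt{\log n}}$ on unweighted two-level trees of maximum degree three. Unless P = NP, no polynomial relaxation or rounding scheme achieves the guarantees known for the classical layout problems. On two levels, the difficulty comes from the prescribed width: it survives $n^{1-\delta}$ spare columns, whereas $n/(\log n)^{O(1)}$ spare columns allow a randomized polylogarithmic guarantee.

We have not proved a matching upper bound. The exponent $\sqrt{\log n}$ arises because our rods need $\Theta(\log L)$ scales, each of ratio $L^{\Theta(1)}$, to enforce a gap of $L^{\Omega(1)}$. It remains open whether two-level MLVO has an $n^{o(1)}$-approximation without spare columns.
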